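# CROSS-VALIDATION AMONG THE POLES OF A HIGHER ORDER KERNEL REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: nonparametric regression, higher order kernels, cross-validation, sparse design, stable law, large deviations

AMS subject classifications: Primary 62G08, Secondary 62G20, 60F10

## ABSTRACT

Cross-validation is known to choose an optimal bandwidth for the Nadaraya–Watson estimator when regions of low design density are left out of the criterion. For kernels taking negative values, this paper finds the exact asymptotic value of the bandwidth chosen when they are left in. The examples have normal errors, a nondegenerate polynomial kernel, and a beta, normal or Student design. The regression function has compact support and integrated squared bias asymptotic to $Bh^{2p}$, $p>1/2$.

For a normal design and a wide enough search interval, the selected bandwidth is asymptotic to an explicit multiple of $(n\log^2n)^{-1/(2p+2)}$, so the optimal rate is lost. For a beta density vanishing to order $a>2p$, the classical bandwidth is selected if and only if $a\le4p$. In all these cases the fitted curve has a pole with probability tending to one.

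## 1. INTRODUCTION

This paper determines what happens to the optimality theorem of Härdle and Marron (1983) when the design density is not bounded below. Their theorem fails, and the quantity that cross-validation minimizes instead can be identified, constants included.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $Y_i=m(X_i)+\epsilon_i$ and with $X_i$ having density $f$. The Nadaraya–Watson estimator is
$$m^*_h(x)=\sum_iK\Big(\frac{x-X_i}{h}\Big)Y_i\Big/\sum_iK\Big(\frac{x-X_i}{h}\Big).$$
Put $K_{ij}=K((X_j-X_i)/h)$ and
$$D_j=\kappa+\sum_{i\ne j}K_{ij},\qquad \hat Y_j=D_j^{-1}\sum_{i\ne j}K_{ij}Y_i,$$
$$\mathrm{CV}(h)=\sum_{j=1}^n(Y_j-\hat Y_j)^2,\qquad \mathrm{RSS}=\sum_{j=1}^n\epsilon_j^2 .$$
Here $0/0=0$, and any other quotient by zero is infinite. The choice $\kappa=K(0)$ gives the predictor of Härdle and Marron (1983), and $\kappa=0$ gives the usual leave-one-out predictor. Both are covered.

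Härdle and Marron introduce the criterion with all $n$ terms, but their theorems retain only those with $X_j\in[0,1]$, where $f$ is assumed bounded below. They allow $K$ to take negative values. This is necessary for their application to the adaptation problem of Stone (1982), since it requires kernels with vanishing moments.

When $K$ takes negative values, a denominator $D_j$ can pass through zero as $h$ varies. In a sparse region this happens for many $j$, so $\mathrm{CV}$ has many poles. The minimizer has to find an unusually wide gap between them. The cost of doing so turns out to be asymptotically deterministic, and it acts as an extra penalty on small bandwidths.

The simplest consequence concerns a normal design, normal errors, a smooth nonzero $m$ of compact support and the standard fourth order kernel. The best bandwidth gives squared error of order $n^{-8/9}$ on a compact interval containing the support of $m$. Cross-validation gives exact order $(n\log^2n)^{-4/5}$. Up to a logarithm, the whole advantage over a second order kernel is lost.

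Section 2 defines the penalty, section 3 states the theorems, and sections 4 and 5 prove them.

## 2. A PENALTY FOR THE POLES

Three designs will be considered. Each has an index $\rho<1$ and a scale function $\omega$.

| Design | Density | $\rho$ | $\omega(y)$ |
|---|---|---|---|
| beta | $c_0x^a(1-x)^a$ on $[0,1]$ | $-1/a$ | $2\lvert\rho\rvert(c_0y)^\rho$ |
| normal | standard normal | $0$ | $(2/\log y)^{1/2}$ |
| Student $t_\nu$ | $f(x)\sim c_0\lvert x\rvert^{-\nu-1}$ | $1/(\nu+1)$ | $2\rho(c_0y)^\rho$ |

In each case $P[f(X)\le t]\le Ct^{1-\rho}$. If $g$ is continuous and $|g(\mu)|\le C\mu e^{-c\mu}$, the substitution $\mu=yf(x)$ gives, as $y\to\infty$,
$$\int g(yf(x))\,dx=\omega(y)\Big[\int_0^\infty g(\mu)\mu^{-1-\rho}d\mu+o(1)\Big].\tag{2.1}$$

Let $\sigma^2$ be the error variance and let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. For $l\ge2$ define
$$q_l=\lim_{t\downarrow0}\frac1{2t}E\Big[\Big(\sum_{i\le l}K(U_i)^2\Big)^{1/2};\ \Big|\kappa+\sum_{i\le l}K(U_i)\Big|\le t\Big],$$
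and put
$$\gamma=\sigma2^{\rho-1/2}\sum_{l\ge2}q_l\frac{\Gamma(l+1-\rho)}{l!},\qquad A(h)=\gamma\,\frac{\omega(nh)}h .$$
Section 4 shows that the limits exist and that $0<\gamma<\infty$.

The bias will be measured as in Härdle and Marron (1983), by
$$\beta_h(x)=\int K(u)[m(x-hu)-m(x)]f(x-hu)\,du,\qquad s(h)=\int\beta_h^2/f .$$
When $s(h)\sim Bh^{2p}$, define
$$\Phi(h)=nBh^{2p}+\frac{\sigma^2\int K^2}{h}+\frac{A(h)^2}{\log(2+A(h))}.\tag{2.2}$$
In the beta case, the first two terms are $n$ times the classical approximation to the Mean Integrated Square Error with weight $f$. In the other cases the second term is negligible. The third term is new.

Informally, $A(h)$ is of the order of the number of windows containing only a few observations, and each contributes about one pole per unit of $\log h$. A typical bandwidth lies within $1/A$ of a pole and pays about $A^2$. A search through about $A$ gaps saves a factor $\log A$.

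## 3. ASSUMPTIONS AND THEOREMS

The following assumptions are used.

(C.1) $K$ is even, vanishes off $[-1,1]$, and equals a polynomial $P$ of degree $2r$ on $[-1,1]$. Also $P(1)=0$, $\int K=1$ and $-K(0)<\min K<0$. The zeros of $P'$ in $[-1,1]$ are simple, and $\kappa+P(u)+P(v)\ne0$ whenever $u,v$ are such zeros, possibly equal.

(C.2) The design is one of those in section 2. The errors are $N(0,\sigma^2)$, $\sigma>0$, independent of the design. The function $m$ is Hölder continuous with some exponent $\xi\in(0,1]$. Its support lies in the interior of a compact interval $I$ on which $f>0$.

(C.3) $s(h)\sim Bh^{2p}$ as $h\to0$, with $0<B<\infty$ and $p>1/2$. In the beta case, $a>2p$.

(C.4) The search interval $[\underline h,\bar h]$ satisfies $n\underline h\ge n^c$ for some $c>0$, and
$$\underline h\,n^{1/(2p+1)}\to0,\qquad \bar h\,n^{1/(2p+1)}\to\infty,\qquad \bar h\to0 .$$

The standard fourth order kernel $\frac{15}{32}(3-10u^2+7u^4)$ has critical values $45/32$ and $-15/56$. It satisfies (C.1) for both values of $\kappa$.

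If $K$ has order $k$ and $m\not\equiv0$ is $C^k$, then $s(h)\sim Bh^{2k}$. Here $B>0$, because the linear equation $(mf)^{(k)}=mf^{(k)}$ has no nonzero solution with compact support. Every $p\in(1/2,k)$ also occurs: take $mf$ equal to $(x-x_0)_+^{p-1/2}$ times a smooth cutoff, and rescale the integral $s(h)$ about $x_0$.

Let $\hat h\in[\underline h,\bar h]$ be any bandwidth at which CV is within 1 of its infimum over that interval. Define $h_n=\min(\tilde h_n,\bar h)$, where
$$\tilde h_n=\begin{cases}\Big[\dfrac{\sigma^2\int K^2}{2pBn}\Big]^{1/(2p+1)}, & \rho\le-\dfrac1{4p},\\[3mm] \Big[\dfrac{8(p+1)^2\gamma^2}{p(2p+1)B\,n\log^2n}\Big]^{1/(2p+2)}, & \rho=0,\\[3mm] \Big[\dfrac{4\rho^2(1-\rho)\gamma^2c_0^{2\rho}}{p\theta B\,n^{1-2\rho}\log n}\Big]^{1/(2p+2-2\rho)}, & -\dfrac1{4p}<\rho\le\dfrac12,\ \rho\ne0,\\[3mm] \infty, & \rho>\dfrac12,\end{cases}$$
and $\theta=(1-\rho+2p\rho)/(2p+2-2\rho)$.

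**Theorem 1:** Under (C.1)–(C.4), in probability,
$$\hat h/h_n\to1\qquad\text{and}\qquad[\mathrm{CV}(\hat h)-\mathrm{RSS}]/\Phi(h_n)\to1 .$$

**Theorem 2:** Under (C.1)–(C.4):

(a) If $\rho>-1/(4p)$, then
$$\int_I(m^*_{\hat h}-m)^2f=(B+o_p(1))h_n^{2p},$$
which is of larger order than $n^{-2p/(2p+1)}$. If $\rho\le-1/(4p)$, the integral is $O_p(n^{-2p/(2p+1)})$.

(b) In both cases, $\int_{\mathbb R}(m^*_{\hat h}-m)^2f=\infty$ with probability tending to one.

**Theorem 3:** Assume (C.1)–(C.3) and $\rho\ge-1/(4p)$. Let $h$ be a fixed positive multiple of $n^{-1/(2p+1)}$. Then, with $Z$ standard normal,
$$\frac{\mathrm{CV}(h)-\mathrm{RSS}-nBh^{2p}-\sigma^2h^{-1}\int K^2}{A(h)^2}\ \to\ \frac2{Z^2}\quad\text{in distribution.}$$

In the beta case every observation lies in $[0,1]$, so CV is exactly the criterion in Theorem 2 of Härdle and Marron (1983), up to the factor $n$. There are two regimes.

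* For $2p<a\le4p$, cross-validation selects the classical bandwidth and attains the classical minimum value. It does not detect that the fitted curve has infinite error.
* For $a>4p$, it oversmooths by a power of $n$ if the search interval allows. The damage reaches $I$, where data are plentiful.

At $a=4p$, Theorem 3 shows that the expansion of Härdle and Marron fails even at a single bandwidth. The logarithm in (2.2) nevertheless rescues the minimizer.

For the normal design the exponent of the error is $2p/(2p+2)$, which is Stone's exponent for two covariates. For a $t_3$ design with $p=4$ it is $8/19$ instead of $8/9$. For the Cauchy design $\tilde h_n$ is of order $(\log n)^{-1/(2p+1)}$. For $\nu<1$ the selector goes to the upper end of any interval allowed by (C.4).

The theorems are asymptotic, and for the normal design the separation from the optimal bandwidth is slow. Nothing is claimed for $a\le2p$.

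The closest positive results are those of Härdle and Marron (1983, 1985) and Hall, Li and Racine (2007), all of which use a weight function to avoid sparse regions. Schafgans and Zinde-Walsh (2026) carry such results over to designs on an affine subspace, under the same assumptions there.

That a random denominator can destroy moments was noted by Rosenblatt (1969), and by Seifert and Gasser (1996) for local polynomials. That tails can mislead *likelihood* cross-validation is due to Schuster and Gregory (1981) and Hall (1987). Least squares cross-validation for a bounded density needs no tail condition (Stone, 1984). I know of no earlier determination of the bandwidth selected in the presence of poles. The proof of Lemma 2(b) uses the truncated second moment method familiar from the random energy model of Derrida (1981).

## 4. PROOF OF THEOREM 1

Below, $C$ and $c$ are positive constants and $L$ is a constant multiple of a power of $\log n$. All three may change from line to line.

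Fix $h_0\in[\underline h,\bar h]$, let $h$ range over $[h_0,2h_0]$, and abbreviate $A=A(h_0)$ and $\Phi=\Phi(h_0)$. All estimates are uniform in $h_0$ and $h$. Since $\Phi\ge cn^{1/(2p+1)}$ and $A^2\le L\Phi$,
$$(1+A)L=o(\Phi).\tag{4.1}$$
Choose $c_1\in(0,1/(4p+2))$ so small that $A\ge n^{c_1}$ for large $n$ whenever $h_0=O(h_n)$. This is possible because $a>2p$. If $A<n^{c_1}$, the third term of (2.2) is $o(\Phi)$.

Put $t_1=\log^3n/(nh_0)$, and let
$$t_2=\max\big(t_1,h_0^{(2p+1)/(1-\rho)}\big)\ \text{ if }\rho\le0,\qquad t_2=t_1\ \text{ if }\rho>0 .$$
When $A\ge n^{c_1}$, define $t_0$ by $nP[f(X)<t_0]=1/A$. The dense and sparse regions are
$$\mathcal D=\{f>t_2\},\qquad\mathcal S=\{t_0\le f\le t_1\}.$$
On both,
$$f(x+uh)/f(x)\to1\quad\text{uniformly for bounded }u.\tag{4.2}$$
For the Student design this holds because $f'/f$ is bounded, and for the normal design because $h|x|\to0$. For the beta design, the distance to the endpoints is at least $ch^{(2p+1)/(a+1)}$ on $\mathcal D$ and at least $chA^{(a-1)/(a+1)}$ on $\mathcal S$, while $a>2p>1$.

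Define
$$V^*(h)=\sum_{X_j\notin\mathcal D}\hat Y_j^2,\qquad V(h)=\sum_{X_j\in\mathcal S}\hat Y_j^2\le V^*(h).$$

**Lemma 1:** With probability $1-O(n^{-c})$, uniformly over $h\in[h_0,2h_0]$,
$$\mathrm{CV}(h)-\mathrm{RSS}=nBh^{2p}+\sigma^2h^{-1}\!\int\! K^2+(1+o(1))V^*(h)+o(\Phi).$$

**Lemma 2:** Let $A\ge n^{c_1}$ and $\eta>0$.

(a) With probability $1-O(n^{-c})$, $V(h)\ge(1-\eta)A(h)^2/\log A(h)$ for all $h\in[h_0,2h_0]$.

(b) With probability tending to one, $V(h)\le(1+\eta)A^2/\log A$ for some $h\in[h_0,h_0e^{1/\log n}]$.

Theorem 1 follows from these lemmas. Cover $[\underline h,\bar h]$ by $O(\log n)$ intervals $[h_0,2h_0]$. Lemmas 1 and 2(a) give
$$\mathrm{CV}(h)-\mathrm{RSS}\ge(1-o_p(1))\Phi(h)\quad\text{uniformly on }[\underline h,\bar h].$$

Next take $h_0=h_ne^{-1/\log n}$. If $\rho\le0$, then $nh_0^{2p}\le C(h_0^{-1}+A^2)$ and $1\le A\le C(nh_0)^\rho/h_0\le C/h_0$. Hence $nh_0^{2p+1}\le C(nh_0)^\rho/h_0$, which implies $t_2=t_1$. Thus for every $\rho$,
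$$V^*=V\quad\text{with probability at least }1-1/A.\tag{4.3}$$
Lemmas 1 and 2(b) now give $\mathrm{CV}(\hat h)-\mathrm{RSS}\le(1+o_p(1))\Phi(h_n)$. So $\Phi(\hat h)\le(1+o_p(1))\Phi(h_n)$.

Each term of (2.2) is monotone in $h$. Along subsequences,
$$\Phi(\lambda h_n)/\Phi(h_n)\to w_1\lambda^{2p}+w_2\lambda^{-1}+w_3\lambda^{2\rho-2},\qquad w_i\ge0,\quad\textstyle\sum w_i=1 .$$
The limit is strictly convex in $\log\lambda$. The formulas for $\tilde h_n$ make its derivative vanish at $\lambda=1$ when $h_n=\tilde h_n$. To check this, use $\log A(\tilde h_n)\sim\theta\log n$ in the second and third cases, and note that $w_3=0$ in the first. When $h_n=\bar h$, the derivative is nonpositive and only $\lambda\le1$ is allowed. Monotonicity of the terms makes the convergence locally uniform and excludes extreme $\lambda$. Hence $\hat h/h_n\to1$, and both assertions follow.

### Proof of Lemma 1

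Write $\mu(x)=nhf(x)$, so that $\mu\ge\log^3n$ on $\mathcal D$. Apply Bernstein's inequality on a grid in $(x,h)$ of polynomial size, and interpolate by Hölder continuity. With probability $1-O(n^{-1})$, uniformly for $x\in\mathcal D$,
$$\sum_ig\Big(\frac{x-X_i}h\Big)=\mu(x)\Big[\int g+o(1)\Big],\tag{4.4}$$
$$\sum_iK\Big(\frac{x-X_i}h\Big)[m(X_i)-m(x)]=nh\beta_h(x)+O\big(h^\xi\sqrt{nh\log n}\big).\tag{4.5}$$
Here $g$ is $K$, $|K|$, $K^2$, or a compactly supported Lipschitz majorant of $1_{[-2,2]}$. The sum in (4.5) vanishes off $I$.

Let $W_{ji}=K_{ij}/D_j$ when $X_j\in\mathcal D$ and $i\ne j$, and let $W_{ji}=0$ otherwise. For $X_j\in\mathcal D$ write $\hat Y_j-m(X_j)=d_j+(W\epsilon)_j$, and put $d_j=0$ for the other $j$. Both $W$ and $d$ depend only on the design.

By (4.2) and (4.4), the absolute row and column sums of $W$ are bounded. Hence so is its operator norm. By (4.4) and Bernstein's inequality, its Frobenius norm satisfies
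$$\|W\|_F^2=(1+o(1))\int\! K^2\sum_{X_j\in\mathcal D}\frac1{\mu(X_j)}=(1+o(1))\frac{|\mathcal D|\int K^2}h+O(L).$$
In the beta case the length $|\mathcal D|$ tends to 1. In the other cases $|\mathcal D|/h$ and $1/h$ are at most $AL=o(\Phi)$. So always $\|W\|_F^2=h^{-1}\int K^2+o(\Phi)$.

By (4.4) and (4.5),
$$d_j=(1+o(1))\frac{\beta_h(X_j)}{f(X_j)}+O\Big(h^\xi\sqrt{\frac{\log n}{nh}}+\frac1{nh}\Big).$$
The squared remainders sum to $O(h^{2\xi-1}\log n+n^{-1}h^{-2})=o(\Phi)$. For the first of these terms, consider separately $h\le(\log n)^{-1/\xi}$ and larger $h$. Bernstein's inequality on a grid also gives
$$\sum_j\beta_h(X_j)^2/f(X_j)^2=(1+o(1))ns(h)+O(L).$$
Thus $|d|^2=nBh^{2p}+o(\Phi)$.

The dense region contributes
$$|d+W\epsilon|^2-2\epsilon^{\mathsf T}(d+W\epsilon)$$
to $\mathrm{CV}-\mathrm{RSS}$. Given the design, this is a quadratic polynomial in normal variables. Its mean is $|d|^2+\sigma^2\|W\|_F^2$, and its variance is at most $C(|d|^2+\|W\|_F^2)\le C\Phi$. Such a polynomial deviates from its mean by $y\ge1$ standard deviations with probability at most $Ce^{-cy}$ (Janson, 1997, chapter 6). Take $y=\log^2n$ on a polynomial grid in $h$. When $\max|\epsilon_i|\le n$, the polynomial and its mean have Lipschitz constants in $h$ bounded by a power of $n$. The deviation is therefore $o(\Phi)$ uniformly.

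Finally,
$$nP[X\notin\mathcal D]\le AL+Cnh^{2p+1}=o(\Phi).$$
So Bernstein's inequality gives $\sum_{X_j\notin\mathcal D}\epsilon_j^2=o(\Phi)$ with probability $1-O(n^{-1})$. Since $m=0$ off $\mathcal D$, the remaining contribution is $V^*-2\sum_{X_j\notin\mathcal D}\epsilon_j\hat Y_j$. By the Schwarz inequality this is $(1+o(1))V^*+o(\Phi)$. This proves Lemma 1.

### Two lemmas on the sparse region

The first lemma will show that poles are simple and do not coincide.

**Lemma 3:** Let $l\ge2$, $u_0=0$, and $D=\kappa+\sum_{i=1}^lP(u_i)$. As a polynomial in $u_1,u_2,\dots$, $D$ has no nonconstant factor in common with either of
$$\dot D=-\sum_{i=1}^lu_iP'(u_i),\qquad F=\kappa+\sum_{i\in S}P(u_i-u_j).$$
Here $j\ge1$, and $S$ is any nonempty finite set of nonnegative indices not containing $j$.

*Proof.* Work over $\mathbb C$. The leading form of $D$ is a multiple of $\Lambda=\sum_{i=1}^lu_i^{2r}$, which is squarefree. So $D$ is squarefree.

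If an irreducible $H$ divides both $D$ and $\dot D$, then $H$ divides $\sum u_i\,\partial H/\partial u_i$. Hence $H$ is homogeneous. This contradicts $D(0)=\kappa+lK(0)>0$.

A common factor of $D$ and $F$ gives a common factor of $\Lambda$ and $\Lambda'=\sum_{i\in S}(u_i-u_j)^{2r}$. Each of these forms contains the $2r$-th power of each of its variables, so each nonconstant factor involves all of them. Thus the two forms have the same variables.

For $l\ge3$ the Fermat form $\Lambda$ is irreducible, and $\Lambda'$ has mixed monomials. So there is no common factor.

For $l=2$ and, say, $j=1$, the factors of $\Lambda$ are $u_2-\zeta u_1$ with $\zeta^{2r}=-1$. Such a factor divides $\Lambda'$ only if $(\zeta-1)^{2r}$ equals $0$ or $-1$. The first is impossible. The second forces $|\zeta|=|\zeta-1|=1$, so $\zeta=e^{\pm i\pi/3}$. Then $\zeta^{2r}$ is a cube root of unity and cannot be $-1$. ∎

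From now on $A\ge n^{c_1}$. Only observations within $3h_0$ of $\mathcal S$ matter. For these $m=0$, and the probability of that region is at most $AL/n=O(n^{-c})$.

The total variation distance between a binomial law and the Poisson law of the same mean is at most the success probability (Barbour and Hall, 1984). So, at a cost $O(n^{-c})$, the data may be replaced by a Poisson process of intensity $nf$ with independent $N(0,\sigma^2)$ marks $Y_i$.

Divide the line periodically into *blocks* of length $h_0\log^2n$ and *gaps* of length $6h_0$. Sums over a block or gap include only points in $\mathcal S$. Sums over different blocks are independent.

For $\delta>0$ and $\Delta\ge0$, define
$$\varphi_j(h)=1-e^{-\delta^2\hat Y_j(h)^2},\qquad\varphi_j^\Delta(h)=\inf_{|\log(h'/h)|\le\Delta}\varphi_j(h').$$
For a block $b$, put
$$\zeta_b^\Delta=1-\prod_{j\in b}(1-\varphi_j^\Delta),\qquad\zeta_b=\zeta_b^0 .$$
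Write $\dot D_j=\partial D_j/\partial\log h$.

**Lemma 4:** The blocks can be placed so that the following hold whenever $c/A\le\delta\le C(\log A)/A$ and $\Delta=o(\delta)$.

(a) $\sum_bE\zeta_b^\Delta=(2+o(1))\delta A(h)$, and $\max_bE\zeta_b\le\delta L$.

(b) $E\sum_{X_j\in\mathcal S}\varphi_j\le C\delta A$, and the gaps contribute $O(\delta A/\log^2n)$ to this sum.

(c) $E\sum_{X_j\in\mathcal S}\varphi_j1\{|\dot D_j|<1/\log n\}=o(\delta A)$.

*Proof.* By the Mecke formula (Last and Penrose, 2017, chapter 4), an expected sum over points is computed by inserting a point at $x$ and integrating against $nf(x)\,dx=\mu(x)\,dx/h$.

Let the other points near $x$ be $x+hu_i$. Suppose $l$ of them have $|u_i|\le1$, numbered first, and $l'$ have $1<|u_i|\le3$. By (4.2), $l$ and $l'$ are independent Poisson variables with means $2\mu(1+o(1))$ and $4\mu(1+o(1))$. Given these counts, the positions are independent, with densities $1+o(1)$ times the uniform ones. Omit the index for the inserted point, so that its denominator is $D$ and its numerator is $N=\sum_{i\le l}K(u_i)Y_i$.

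*Step 1: an upper bound.* For $l\le1$, (C.1) gives $|\hat Y|\le C|Y_1|$ or $\hat Y=0$. So $E[\varphi\mid l,l']\le C\delta^2$. For $l\ge2$ and $t\le1$,
$$P[|D|\le t\mid l]\le Cte^{-cl}.\tag{4.6}$$

For $l=2$, this holds because $\kappa+P(u_1)+P(u_2)$ has no critical point on its zero set in $[-1,1]^2$.

For $l\ge3$, the density $\psi$ of $K(U_1)$ is in $L^{3/2}$, because the zeros of $P'$ are simple. By Young's inequality a sum of three terms of $D$ has a bounded density. Also, $|D|\le1$ forces the sum of the other terms to be at most a constant. They are bounded with mean at least $1/4$, so Hoeffding's inequality supplies the factor $e^{-cl}$.

Given the positions, $E\varphi\le\min(1,C\delta^2l/D^2)$. Integrating by means of (4.6),
$$E[\varphi\mid l,l']\le C\delta e^{-cl}+C\delta^2(1+l).\tag{4.7}$$

*Step 2: limits for fixed $l,l'$.* Put $q_0=q_1=0$, and let $\sum'$ run over the other points with $|u_j|\le2$. We claim that
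$$E[\varphi^\Delta\mid l,l']=(2\sqrt2\,\sigma q_l+o(1))\delta,\tag{4.8}$$
$$E[\varphi1\{|\dot D|<1/\log n\}\mid l,l']=o(\delta),\qquad E\big[\varphi\textstyle\sum'\varphi_j\mid l,l'\big]=o(\delta).\tag{4.9}$$
Only $l\ge2$ needs proof, and the positions may be taken to be exactly uniform.

The event $|P'(u_1)|<\eta$ contributes at most $o_\eta(1)\delta+O(\delta^2)$, where $o_\eta(1)\to0$ as $\eta\to0$. Indeed, for small $t$ its intersection with $\{|D|\le t\}$ has probability at most $o_\eta(1)t$. For $l=2$, this is because $|P'(u_2)|$ is bounded below on the intersection. For $l\ge3$, it follows from Young's inequality, since the corresponding part of $\psi$ tends to zero in $L^{3/2}$.

The remaining values of $u_1$ form finitely many intervals on which $P$ is monotone. Fix all other positions and all marks, and substitute $D=\delta z$. Then $du_1=\delta\,dz/|P'(u_1)|$. The integrands are dominated by a constant times $\min\big(1,(\sum|Y_i|)^2/z^2\big)$, which is integrable in $z$ and the marks.

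By Lemma 3, the resultants of $D$ with $\dot D$ and with each $F$, taken with respect to $u_1$, are nonzero polynomials. So for almost every choice of the other positions, every root $u_1$ of $D=0$ has these properties:

* it is not an endpoint of one of the intervals;
* $\dot D\ne0$ there;
* every point counted in $\sum'$ has either a nonzero denominator or no other point within distance 1.

Hence, for fixed $z$, the indicator in (4.9) and each $\varphi_j$ tend to zero. This proves (4.9).

Changing $\log h$ by at most $\Delta$ changes $N$ and $D$ by $O(\Delta)=o(\delta)$. So $\varphi^\Delta\to1-\exp(-N^2/z^2)$ for $z\ne0$, with $N$ evaluated at the root. Now
$$\int_{\mathbb R}(1-e^{-N^2/z^2})\,dz=2\sqrt\pi\,|N|,\qquad E[|N|\mid u]=\sigma\sqrt{2/\pi}\,Q,$$
where $Q^2=\sum_{i\le l}K(u_i)^2$. Letting $\eta\to0$ gives (4.8) with
$$q_l=E\sum_{u_1\in[-1,1]:\,D=0}\frac{Q}{2|P'(u_1)|}.$$

The same substitution shows that this is the limit in section 2. By (4.6), $q_l\le Ce^{-cl}$. Because $K$ takes both signs, for large $l$ there is an interior solution of $D=0$ with $P(u_1)P'(u_1)\ne0$. The implicit function theorem then gives $q_l>0$. Thus $0<\gamma<\infty$.

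*Step 3: summation.* Average over $l,l'$, using (4.7) and $\sum'\varphi_j\le l+l'$ for domination. Since $\mu\le L$ on $\mathcal S$,
$$E\varphi^\Delta=2\sqrt2\,\sigma\delta\sum_lq_le^{-2\mu}\frac{(2\mu)^l}{l!}+o(\delta)e^{-c\mu}+O(\delta^2L).$$
The averages of the quantities in (4.9) are bounded by the two error terms alone.

Integrate against $\mu(x)\,dx/h$ over $\mathcal S$. The last term gives $\delta^2AL=o(\delta A/\log^2n)$. In the other terms the integral may be extended to the whole line, at a cost $O(\delta/A)$. By (2.1) and
$$\int_0^\infty\mu^{-\rho}e^{-2\mu}(2\mu)^l\,d\mu=2^{\rho-1}\Gamma(l+1-\rho),$$
it follows that
$$E\sum_{X_j\in\mathcal S}\varphi_j^\Delta=(2+o(1))\delta A(h).$$
This proves the first part of (b), and (c) follows in the same way.

By averaging over translations of the partition, choose one for which the gaps carry a fraction $O(1/\log^2n)$ of $\int_{\mathcal S}e^{-cnh_0f}nf$. This proves the rest of (b).

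A block contains at most $L$ points of $\mathcal S$ on average, so $E\zeta_b\le E\sum_{j\in b}\varphi_j\le\delta L$. Moreover
$$0\le\sum_{j\in b}\varphi^\Delta_j-\zeta^\Delta_b\le\sum_{j<j'\in b}\varphi_j\varphi_{j'}.$$
Pairs at distance at most $2h$ contribute $o(\delta A)$ in expectation over all blocks, by (4.9). More distant pairs depend on disjoint regions, and contribute at most $\sum_b(E\sum_{j\in b}\varphi_j)^2\le\delta L\cdot C\delta A$. This proves (a). ∎

### Proof of Lemma 2(a)

Take a grid of $O(A)$ values of $\log h$ with spacing $\Delta=1/A$. At a grid point let $\delta=\log A(h)/A(h)$, and let
$$V^\Delta=\sum_b\sum_{j\in b}\ \inf_{|\log(h'/h)|\le\Delta}\hat Y_j(h')^2 .$$
By independence and Lemma 4(a),
$$Ee^{-\delta^2V^\Delta}=\prod_b(1-E\zeta_b^\Delta)=A^{-2+o(1)}.$$
Markov's inequality gives
$$P\big[V^\Delta\le(1-\eta/2)A(h)^2/\log A(h)\big]\le A^{-1-\eta/2+o(1)}.$$
Sum over the grid. Every $V(h')$ is at least the value of $V^\Delta$ at the nearest grid point, so (a) follows.

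### Proof of Lemma 2(b)

Let $\eta<1$, $\tau=(1-\eta)\log A$ and $\delta=\tau/A$. Let $\langle\cdot\rangle$ denote the average over $\log h$, or over a pair $(\log h,\log h')$, in the interval specified in (b). On that interval $A(h)\sim A$.

Write $V=V_1+V_2$, where $V_1$ comes from the blocks and $V_2$ from the gaps. For each fixed $\lambda>0$, Lemma 4(a) gives
$$Ee^{-\lambda\delta^2V_1(h)}=\exp\{-(2\sqrt\lambda+o(1))\tau\}.\tag{4.10}$$

*The first moment.* Let $M(h)=Ee^{-\delta^2V_1(h)}$, and let $P_h$ be the law with density $e^{-\delta^2V_1(h)}/M(h)$. Markov's inequality, with (4.10) for $\lambda$ on either side of 1, shows that $\delta^2V_1(h)/\tau\to1$ in $P_h$-probability.

Each gap is independent of all blocks except its two neighbors. Bound their two factors in the density by 1 and use Lemma 4(a). This shows that the $P_h$-expectation of $\sum\varphi_j$ over a gap is at most twice its ordinary expectation. By Lemma 4(b), the $P_h$-expectation of $1-e^{-\delta^2V_2(h)}$ is $O(\tau/\log^2n)\to0$.

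Therefore the event
$$\mathcal E_h=\{|\delta^2V_1(h)-\tau|\le\eta\tau/2,\ \ \delta^2V_2(h)\le1\}$$
has $P_h$-probability tending to one, uniformly in $h$. Put
$$\Xi(h)=1_{\mathcal E_h}\,e^{-\delta^2V_1(h)}/M(h).$$
Then $E\langle\Xi\rangle\to1$. It will be shown that $E\langle\Xi\rangle^2\le1+o(1)$.

*Two bounds for the second moment.* By (4.10), $\Xi\le\exp\{(1+\eta/2+o(1))\tau\}\le A^{1-\eta/2}$. Since $E\Xi\le1$,
$$E\,\Xi(h)\Xi(h')\le A^{1-\eta/2}.\tag{4.11}$$
Dropping the indicators and factoring over blocks gives
$$E\,\Xi(h)\Xi(h')\le e^{2R(h,h')},\qquad R(h,h')=\sum_bE\,\zeta_b(h)\zeta_b(h').\tag{4.12}$$

Define
$$\bar\zeta_b=\min\Big(1,\sum_{j\in b}\varphi_j1\{|\dot D_j|\ge1/\log n\}\Big),$$
and define $\bar R$ from $\bar\zeta_b$ as $R$ was defined from $\zeta_b$. The product $\zeta_b(h)\zeta_b(h')$ exceeds $\bar\zeta_b(h)\bar\zeta_b(h')$ by at most the omitted terms at $h$ and $h'$. So Lemma 4(c) gives, uniformly,
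$$R\le\bar R+o(\tau).\tag{4.13}$$

*Averaging over pairs.* Call a block good if $\sum(1+|Y_i|)\le\log^6n$, the sum being over all points within $3h_0$ of its intersection with $\mathcal S$. This compound Poisson sum has mean $O(\log^5n)$, and only polynomially many blocks meet $\mathcal S$. The expected number of bad blocks is thus smaller than every power of $n^{-1}$.

In a good block, all numerators are at most $L$. For each $j$ the range of $h$ splits into at most $L$ intervals on which the set of neighbors is constant. If that set is empty, $\varphi_j=0$. Otherwise $D_j$ is a polynomial in $h_0/h$ of degree at most $2r$, with constant term at least $K(0)$.

The Remez inequality states that a polynomial of degree at most $2r$ which is bounded by $t$ on a subset of $[0,1]$ of measure $v$ is bounded by $(4/v)^{2r}t$ on $[0,1]$. Hence the values of $\log h$ at which $j$ has a neighbor and $|D_j|\le t$ have measure at most $Lt^{1/(2r)}$. There are at most $L$ monotone pieces, so those which also have $|\dot D_j|\ge1/\log n$ have measure at most $Lt$.

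Since $\varphi_j\le\min(1,L\delta^2/D_j^2)$, every good block satisfies
$$\langle\zeta_b\rangle\le L\delta^{1/(2r)},\qquad\langle\bar\zeta_b\rangle\le L\delta .$$
Now $\langle R\rangle=\sum_bE\langle\zeta_b\rangle^2$, and similarly for $\bar R$. By Lemma 4(b),
$$\langle R\rangle\le LA^{-1/(2r)},\qquad\langle\bar R\rangle\le L/A .$$

Divide the pairs $(h,h')$ into three classes.

1. Pairs with $\bar R>1$ form a fraction at most $L/A$. By (4.11) they contribute at most $LA^{-\eta/2}$ to $E\langle\Xi\rangle^2$.
2. Pairs with $\bar R\le1$ and $R>1/\log n$ form a fraction at most $LA^{-1/(2r)}$. By (4.12) and (4.13) they contribute at most $A^{-1/(2r)+o(1)}$.
3. By (4.12), the remaining pairs contribute at most $1+o(1)$.

Thus $P[\langle\Xi\rangle>0]\ge(E\langle\Xi\rangle)^2/E\langle\Xi\rangle^2\to1$. On this event some $\mathcal E_h$ occurs, and for that $h$,
$$V(h)\le\frac{(1+\eta)\tau}{\delta^2}=\frac{1+\eta}{1-\eta}\,\frac{A^2}{\log A}.$$
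As $\eta$ is arbitrary, Lemma 2 and Theorem 1 are proved.

## 5. PROOFS OF THEOREMS 2 AND 3

### Proof of Theorem 2

By Theorem 1 it suffices to work uniformly over $h\in[h_n/2,2h_n]$. Let
$$T_h(x)=(nh)^{-1}\sum_iK((x-X_i)/h)\epsilon_i .$$
By (4.4) and (4.5), uniformly on $I$,
$$m_h^*(x)-m(x)=\frac{1+o_p(1)}{f(x)}\Big[\beta_h(x)+T_h(x)+O_p\Big(h^\xi\sqrt{\frac{\log n}{nh}}\Big)\Big].$$
The last term is $o_p(h_n^p+(nh_n)^{-1/2})$, as in Lemma 1.

In the norm of $L^2(I)$,
$$\sup_h\|T_h\|\le\|T_{h_n}\|+\int\|\partial T_h/\partial\log h\|\,d\log h .$$
Since $K$ is Lipschitz with compact support, the right side has expectation $O((nh_n)^{-1/2})$. Therefore
$$\Big(\int_I(m^*_{\hat h}-m)^2f\Big)^{1/2}=(\sqrt B+o_p(1))h_n^p+O_p((nh_n)^{-1/2}).$$
If $\rho>-1/(4p)$, then $nh_n^{2p+1}\to\infty$. Otherwise $h_n$ is of order $n^{-1/(2p+1)}$. This proves (a).

For (b), the region $\{1\le nh_nf\le2\}$ contains at least $cA(h_n)\to\infty$ disjoint intervals of length $10h_n$. Fix a small $\eta>0$ and use the Poisson approximation of section 4. Independently, and with probability bounded below, each interval contains exactly two observations, both within $\eta h_n$ of its center. With probability tending to one some interval does so. Call the observations $X_1<X_2$.

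Let $v\in(0,1)$ be a point where $K$ changes sign. For any $h\in[h_n/2,2h_n]$, put $d=(X_2-X_1)/h\le4\eta$. At $x=X_1+hu$, with $u$ near $v$, the denominator of $m_h^*$ is $K(u)+K(u-d)$. If $\eta$ is small, this has opposite signs at $u=v$ and $u=v+d$. It therefore vanishes at some $u\in(v,v+d)$, where $K(u)\ne0$.

The numerator at that point is $K(u)(Y_1-Y_2)$, and almost surely $Y_1\ne Y_2$. Since the denominator is Lipschitz and $f$ is positive there, $(m_h^*-m)^2f$ is not integrable. This holds for all $h\in[h_n/2,2h_n]$ at once, and (b) follows.

### Proof of Theorem 3

Take $h_0=h$. Then $\Phi=O(A^2)$, and the argument for (4.3) applies. By Lemma 1 it is enough to find the limit law of $V(h)/A^2$.

Apply Lemma 4 with $\delta=\sqrt\lambda/A$. Part (b) gives $V_2/A^2\to0$ in probability, and part (a) gives
$$Ee^{-\lambda V_1/A^2}\to e^{-2\sqrt\lambda},\qquad\lambda>0 .$$
This is the Laplace transform of $2/Z^2$, which completes the proof.
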